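\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\title{Condition on Failure: Short Proofs of the Risk Bounds\\ for Language Model Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic difficulty in bounding the risk of a language model is that the tokens of a training sequence are dependent. For models trained by knowledge distillation, Rawat et al.\ (2024) overcome it with a martingale analysis and obtain a bound that can decay with the total number of tokens. This paper gives a short, self-contained proof of their theorem. We condition the training corpus on the failure of the bound and compare the resulting next-token probabilities with the true ones. One scalar inequality and one application of Cauchy--Schwarz then produce both deviation terms, with their constants. The proof involves no moment generating function, no induction over tokens, and no parameter to optimize. The same lemma yields a short proof of their sequence-level bound for infinite classes. In both results the teacher's bias term becomes smaller, and in the second the leading constant drops from $\sqrt{18}$ to $\sqrt{8}$.
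\end{abstract}

\section{Introduction}

Knowledge distillation \citep[KD;][]{hinton} trains a student model on the predictions of a teacher. \citet{rawat} showed that KD can accelerate the pre-training of a language model (LM) even when the teacher is the smaller of the two models, and they support this finding with two risk bounds. The main one, their Theorem~3.5, is a \emph{token-level} bound. For a finite class of students trained on $N$ sequences of length $T$, it can decay with $NT$ despite the dependence within each sequence. The other, their Theorem~3.3 (stated formally as Theorem~B.3), is a \emph{sequence-level} bound that allows infinite classes.

The original proof of the token-level bound estimates a moment generating function through two lemmas of \citet{fan}, relaxes the estimate, optimizes it over a parameter, and inverts the resulting tail bound. Quoting the inequality of \citet{freedman} would shorten the text, but would only move a similar calculation into the reference. Neither the exponential moment nor its parameter appears in the final statement, which suggests the following question:
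\begin{center}
\emph{Can the token-level bound be read off directly from next-token probabilities?}
\end{center}

We show that it can. Conditioned on the failure of the bound, the corpus is again generated token by token, with modified probabilities. The modification must be large, because it produces a large generalization gap. Its total size, measured by relative entropy, is exactly the logarithm of the inverse failure probability. Hence failure is rare. Conditioning on an event in this way is an idea of \citet{marton86,marton96}. What makes it short here is a pointwise inequality that lets us treat all contexts and positions in a single sum. Our contributions are as follows:

\begin{enumerate}[label=(\roman*),leftmargin=8mm,itemsep=1mm]
\item We prove the token-level bound under its original assumptions, with the same deviation terms and one quarter of the bias term (cf.~Sec.~\ref{sec:token}). The whole proof is in Appendix~\ref{app:token} and invokes no concentration inequality.
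\item From the same lemma we derive the sequence-level bound with smaller constants, without using the theorems of \citet{mp} on which it originally rests (cf.~Sec.~\ref{sec:seq}).
\item We compare our argument with the shortest exponential-moment proof that we know, and identify the steps that it removes (cf.~Sec.~\ref{sec:compare}).
\end{enumerate}

\section{Background}

\textbf{Language modeling.} Let $\V$ be a finite vocabulary with at least two tokens, and let $\D$ be a distribution on $\V^T$. The training sample consists of independent sequences $\x^{(1)},\dots,\x^{(N)}\sim\D$. We write $\x_{<t}$ for the first $t-1$ tokens of $\x$. A student LM $\theta\in\Theta$ assigns to each context a next-token distribution $P_\theta(\cdot\mid\x_{<t})$.

\medskip\noindent\textbf{Knowledge distillation for LM.} A fixed teacher $\zeta$ at temperature $\rho$ supplies next-token distributions $P_{\zeta,\rho}(\cdot\mid\x_{<t})$. For a weight $\omega\in[0,1]$, the KD loss is
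\[
\ell^\omega(\x;\theta)=-\frac1T\sum_{t=1}^T\sum_{w\in\V}\Big((1-\omega)\mathbf 1\{w=x_t\}+\omega P_{\zeta,\rho}(w\mid\x_{<t})\Big)\log P_\theta(w\mid\x_{<t}).
\]
The usual next-token loss is $\ell^0$. The population risk, the population KD risk and the training objective are
\[
R(\theta)=\E\,\ell^0(\x;\theta),\qquad R^\omega(\theta)=\E\,\ell^\omega(\x;\theta),\qquad R^\omega_N(\theta)=\frac1N\sum_{i=1}^N\ell^\omega(\x^{(i)};\theta).
\]
We denote by $\hat\theta$ a minimizer of $R_N^\omega$ over $\Theta$, and by $\theta^*$ a fixed minimizer of $R$.

\section{Theoretical analysis: What do the KD risk bounds require?}
\label{sec:theory}

We state the token-level bound in Sec.~\ref{sec:token} and the sequence-level bound in Sec.~\ref{sec:seq}, and discuss the proofs in Sec.~\ref{sec:compare}. Throughout, $\delta\in(0,1)$. Both assumptions below are those of \citet{rawat}.

\begin{assumption}\label{as:M}
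We have $|\log P_\theta(w\mid\x_{<t})|\le M$ for all $\theta\in\Theta$, $\x\in\V^T$, $t\in[T]$ and $w\in\V$.
\end{assumption}

In particular, $\ell^\omega$ takes values in $[0,M]$. With $\mathsf D_{\rm TV}$ denoting total variation distance, the teacher's \emph{bias} is
\[
\beta=\frac{M\omega}{T}\sum_{t=1}^T\E\,\mathsf D_{\rm TV}\big(P_{\zeta,\rho}(\cdot\mid\x_{<t}),\,\D(\cdot\mid\x_{<t})\big).
\]

\subsection{Generalization bound in terms of number of tokens}
\label{sec:token}

Revealing the $t$-th token lowers the expected KD loss by the signed amount
\begin{equation}\label{eq:xi}
\xi_t(\x;\theta)=\E_{\z\sim\D}\big[\ell^\omega(\z;\theta)\mid\z_{<t}=\x_{<t}\big]-\E_{\z\sim\D}\big[\ell^\omega(\z;\theta)\mid\z_{\le t}=\x_{\le t}\big].
\end{equation}

\begin{assumption}\label{as:xi}
For all $\theta\in\Theta$, all $t\in[T]$ and all $\x$ in the support of $\D$,
\[
|\xi_t(\x;\theta)|\le C\qquad\text{and}\qquad\E\big[\xi_t(\x;\theta)^2\mid\x_{<t}\big]\le V_t .
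\]
\end{assumption}

The following is the main theorem. Its proof is in Appendix~\ref{app:token}.

\begin{theorem}\label{thm:token}
Let $\Theta$ be finite and let Assumptions~\ref{as:M} and~\ref{as:xi} hold. With probability at least $1-\delta$, every $\theta\in\Theta$, and in particular $\hat\theta$, satisfies
\[
R(\theta)\le R_N^\omega(\theta)+\sqrt{\frac{2\sum_tV_t}{N}\log\frac{|\Theta|}{\delta}}+\frac{2C}{3N}\log\frac{|\Theta|}{\delta}+\beta .
\]
\end{theorem}

\begin{remark}
Theorem~3.5 of \citet{rawat} is this bound with $4\beta$ in place of $\beta$. It uses Assumption~\ref{as:M} implicitly, through the constant $M$.
\end{remark}

\subsection{Excess risk bound in terms of number of sequences}
\label{sec:seq}

Now allow $\Theta$ to be infinite. Put $f^\theta=\ell^\omega(\cdot\,;\theta)$ and $\F=\{f^\theta:\theta\in\Theta\}$. Let $\N_\infty(\epsilon,\F,m)$ be the maximum, over all lists of $m$ sequences, of the number of $\ell_\infty$-balls of radius $\epsilon$ needed to cover the vectors of values of $\F$ on the list. The sample variance of $f$ is
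\[
\widehat V(f)=\frac1{N(N-1)}\sum_{i<j}\big(f(\x^{(i)})-f(\x^{(j)})\big)^2 .
\]

\begin{theorem}\label{thm:seq}
Let $N\ge2$ and let Assumption~\ref{as:M} hold. Put $L_1=\log\big(20\,\N_\infty(1/N,\F,2N)/\delta\big)$ and $L_2=\log(4/\delta)$. With probability at least $1-\delta$,
\[
R(\hat\theta)-R(\theta^*)\le\sqrt{\frac{8\widehat V(f^{\hat\theta})L_1}{N}}+\sqrt{\frac{2\widehat V(f^{\theta^*})L_2}{N}}+\frac{14ML_1}{N}+\frac{7ML_2}{3N}+2\beta .
\]
\end{theorem}

\begin{remark}
The bound of \citet{rawat} has $18$, $15$ and $4\beta$ in place of $8$, $14$ and $2\beta$, and has $N-1$ in the last two denominators. We define $f^\theta$ as in their Theorem~3.3; see Remark~\ref{rem:reading} for the variant in their appendix. The proof is in Appendix~\ref{app:seq}.
\end{remark}

\subsection{Conditioning versus exponential moments: A comparison}
\label{sec:compare}

Theorem~\ref{thm:token} reduces to a tail bound for the sum $S$ of the increments \eqref{eq:xi} over the corpus. Their conditional variances add up to at most $v=N\sum_tV_t$.

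\medskip\noindent\textbf{The exponential-moment proof.} The shortest earlier self-contained route that we know is the textbook proof of the Bernstein--Freedman inequality \citep{freedman,blm}. It starts from a scalar inequality for $e^x$ and then takes four steps. It bounds the conditional mean of $e^{\lambda\xi}$ for a range of $\lambda$, combines these bounds by backward induction over tokens, applies Markov's inequality, and finally tunes $\lambda$ to $v$, $C$ and $\delta$.

\medskip\noindent\textbf{The conditioning proof.} We also start from one scalar inequality, namely $|r-1|\le\sqrt{2\varphi(r)}+\frac23\varphi(r)$ with $\varphi(r)=r\log r-r+1$. Let $e^{-K}$ be the failure probability, and let $r$ be the factor by which conditioning on failure changes a next-token probability. For a suitable weighted sum $\langle\cdot\rangle$ over contexts and tokens, we have $\langle\varphi(r)\rangle=K$, and the four steps become the single line
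\[
\E[S\mid\text{failure}]=\langle(r-1)\xi\rangle\le\big\langle|\xi|\sqrt{2\varphi(r)}\big\rangle+\tfrac23C\langle\varphi(r)\rangle\le\sqrt{2vK}+\tfrac23CK .
\]
The two terms of the scalar inequality turn into the two deviation terms of Theorem~\ref{thm:token}. Nothing is tuned or inverted, and $v=0$ needs no separate treatment.

\medskip\noindent\textbf{Infinite classes.} The proof of \citet{mp} uses Bennett's inequality, a concentration theorem for self-bounding functions \citep{maurer}, a fourth-moment lemma, and both tails of the sample variance. It then controls five events on a double sample. Our proof of Theorem~\ref{thm:seq} needs only the tail bound above, and controls two events on the double sample.

\section{Related work}

\textbf{Generalization and distillation.} \citet{menon} explain the benefit of KD through a bias--variance trade-off, and \citet{rawat} extend this view to language modeling. The statements proved here, the increments \eqref{eq:xi}, and the splitting of the risk into bias and deviation are due to \citet{rawat}. For token-level bounds without KD, see \citet{lotfi}.

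\medskip\noindent\textbf{Concentration by conditioning.} Studying an event through the relative entropy of the conditioned law goes back to \citet{csiszar} and \citet{marton86,marton96}; see also \citet[Chapter~8]{blm}. \citet{imr} and \citet{hl} use it to prove Chang's inequality on the discrete cube. Two works are closest to ours. \citet[Corollary~11]{tm} give the one-step form of the inequality displayed in Sec.~\ref{sec:compare}, with the same constants, and derive it from a moment generating function. \citet{bals} splits martingale tails into per-step divergences of the conditioned law, and reaches the Bernstein--Freedman bounds through an exponential process and cumulant estimates.

Our Lemma~\ref{lem:scalar} rearranges the inequality from the standard proof of Pinsker's inequality \citep[Lemma~2.5]{tsybakov}. That proof also combines a pointwise bound with Cauchy--Schwarz, as do the weighted versions of \citet{bv}. The tail bound in Lemma~\ref{lem:tail} is classical \citep{freedman}. Our contribution is its direct proof from these ingredients, which we have not seen elsewhere.

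\medskip\noindent\textbf{Empirical Bernstein bounds.} Applying Bernstein's inequality to both the observations and their squared deviations is an idea of \citet{ams}. The use of a variance-sensitive bound on a randomly swapped double sample follows \citet{mp}. To remove the second sample we use the Jensen argument of \citet[Lemma~1 and Corollary~1]{panchenko}, which we reproduce in full.

\section{Conclusion}

Both KD risk bounds follow from one comparison of next-token probabilities, before and after conditioning on failure. The comparison uses the conditional variances only on the failure event. It would be interesting to exploit this for LMs whose loss is stable on most contexts but not on all of them.

\appendix

\section{Deferred proofs from Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:token}}
\label{app:token}

Let $\varphi(r)=r\log r-r+1\ge0$ for $r\ge0$, with $0\log0=0$. We use the following fact for $x,a,b\ge0$:
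\begin{equation}\label{eq:quad}
x^2\le a+bx\quad\Longrightarrow\quad x\le\sqrt a+b .
\end{equation}
Indeed, $x>\sqrt a+b$ would give $x(x-b)>a$.

\begin{lemma}\label{lem:scalar}
For every $r\ge0$, we have $|r-1|\le\sqrt{2\varphi(r)}+\frac23\varphi(r)$.
\end{lemma}

\begin{proof}
The function $\frac23(r+2)\varphi(r)-(r-1)^2$ and its derivative vanish at $r=1$. Its second derivative is $\frac43(\log r+1/r-1)\ge0$, so the function is nonnegative. Hence $(r-1)^2\le2\varphi(r)+\frac23\varphi(r)|r-1|$, and \eqref{eq:quad} applies.
\end{proof}

We can now condition on failure.

\begin{lemma}\label{lem:tail}
Let $y=(y_1,\dots,y_n)$ have law $P$ on a finite set. Let $\xi_j$ be a function of $y_{\le j}$ such that, on the support of $P$,
\[
\E[\xi_j\mid y_{<j}]=0,\qquad|\xi_j|\le C,\qquad\sum\nolimits_j\E[\xi_j^2\mid y_{<j}]\le v .
\]
Put $S=\sum_j\xi_j$ and $h(k)=\sqrt{2vk}+\frac23Ck$. Then $P(S>h(L))\le e^{-L}$ for every $L\ge0$.
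\end{lemma}

\begin{proof}
We may assume that $B=\{S>h(L)\}$ has positive probability, say $e^{-K}$. Let
\[
Q=P(\cdot\mid B),\qquad r_j=\frac{Q(y_j\mid y_{<j})}{P(y_j\mid y_{<j})} .
\]
On the support of $Q$ we have $\prod_jr_j=Q(y)/P(y)=e^K$. For a family $g=(g_j)$, with $g_j$ a function of $y_{\le j}$, draw each context from $Q$ and the next token from $P$:
\[
\langle g\rangle=\sum_{j=1}^n\E_{y_{<j}\sim Q}\;\E_{y_j\sim P(\cdot\mid y_{<j})}\,g_j .
\]
This is a finite sum with nonnegative weights, and $r_j$ is defined wherever the weight is positive. The hypotheses give $\langle\xi\rangle=0$ and $\langle\xi^2\rangle\le v$. Multiplying by $r_j$ makes the next token follow $Q$ as well, so $\langle rg\rangle=\E_Q\sum_jg_j$. Taking $g=\xi$, $g=\log r$ and $g=1$, we obtain
\[
\langle(r-1)\xi\rangle=\E_QS,\qquad\langle\varphi(r)\rangle=\E_Q\log\prod\nolimits_jr_j-n+n=K .
\]
Since $Q$ is supported on $B$, Lemma~\ref{lem:scalar} and Cauchy--Schwarz give
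\[
h(L)<\E_QS=\langle(r-1)\xi\rangle\le\big\langle|\xi|\sqrt{2\varphi(r)}\big\rangle+\tfrac23C\langle\varphi(r)\rangle\le\sqrt{2vK}+\tfrac23CK=h(K).
\]
As $h$ is nondecreasing, $K>L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
Fix $\theta$, and concatenate the training sequences into one string of $NT$ tokens. To the $t$-th token of the $i$-th sequence attach the increment $\xi_t(\x^{(i)};\theta)$. By \eqref{eq:xi}, Assumption~\ref{as:xi} and the independence of the sequences, these increments satisfy the hypotheses of Lemma~\ref{lem:tail} with $v=N\sum_tV_t$. They telescope to $S=N\big(R^\omega(\theta)-R_N^\omega(\theta)\big)$. Take $L=\log(|\Theta|/\delta)$ and a union bound over $\Theta$. With probability at least $1-\delta$, every $\theta$ satisfies
\[
R^\omega(\theta)-R^\omega_N(\theta)\le\sqrt{\frac{2L\sum_tV_t}{N}}+\frac{2CL}{3N}.
\]
Finally, the means of a $[0,M]$-valued function under two distributions differ by at most $M$ times their total variation distance. Applying this to $-\log P_\theta(\cdot\mid\x_{<t})$ gives
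\begin{equation}\label{eq:bias}
|R(\theta)-R^\omega(\theta)|=\frac\omega T\,\bigg|\sum_t\E\sum_w\big(\D(w\mid\x_{<t})-P_{\zeta,\rho}(w\mid\x_{<t})\big)\log P_\theta(w\mid\x_{<t})\bigg|\le\beta .
\end{equation}
Adding the last two displays proves the theorem.
\end{proof}

\begin{remark}
An optimally tuned exponential-moment proof gives $\frac13$ in place of $\frac23$, and so does ours. The inverse of $y\mapsto\sqrt{2y}+y/3$ is $\psi(u)=9+3u-3\sqrt{9+6u}$. Both $\varphi(1+u)$ and $\psi(|u|)$ vanish with their first derivatives at $u=0$. By Bernoulli's inequality, their second derivatives satisfy $(1+u)^{-1}\ge(1+2|u|/3)^{-3/2}$ for $u>-1$. Hence $\varphi(1+u)\ge\psi(|u|)$, which is Lemma~\ref{lem:scalar} with $\frac13$. The rest of the proof is unchanged.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:seq}}
\label{app:seq}

For $a\in\mathbb R^N$, let $\bar a$ be its mean and let $s(a)^2=\frac1N\sum_i(a_i-\bar a)^2$. The function $s$ is a seminorm, and $s(a)\le\|a\|_\infty$. We write $\bar f$ and $s(f)$ for these quantities at $a_i=f(\x^{(i)})$. Note that $s(f)^2=\frac{N-1}{N}\widehat V(f)\le\widehat V(f)$.

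We first replace the variance in Lemma~\ref{lem:tail} by an empirical one.

\begin{lemma}\label{lem:emp}
Let $a_1,\dots,a_N$ be independent, each with finitely many values in $[0,M]$. For every $k\ge0$, with probability at least $1-2e^{-k}$,
\[
\E\bar a-\bar a\le s(a)\sqrt{\frac{2k}{N}}+\frac{16Mk}{3N}.
\]
\end{lemma}

\begin{proof}
Rescale so that $M=1$, and put
\[
\mu=\E\bar a,\qquad\Delta=\mu-\bar a,\qquad\sigma^2=\frac1N\sum_i\E(a_i-\mu)^2,\qquad\eta=\frac kN,\qquad\tau=\sigma\sqrt{2\eta}+\frac23\eta .
\]
Both $a_i$ and $(a_i-\mu)^2$ lie in $[0,1]$ and have variance at most $\E(a_i-\mu)^2$. Apply Lemma~\ref{lem:tail}, with $C=1$ and $v=N\sigma^2$, to the increments $\E a_i-a_i$ and again to the increments $\E(a_i-\mu)^2-(a_i-\mu)^2$. With probability at least $1-2e^{-k}$,
\[
\Delta\le\tau\qquad\text{and}\qquad\sigma^2\le\frac1N\sum_i(a_i-\mu)^2+\tau=s(a)^2+\Delta^2+\tau .
\]
If $\Delta\le0$, the claim is immediate. Otherwise $\Delta^2\le\Delta\le\tau$, so
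\[
\big(\tau-\tfrac23\eta\big)^2=2\eta\sigma^2\le2\eta s(a)^2+4\eta\tau .
\]
Thus $\tau^2\le2\eta s(a)^2+\frac{16}3\eta\tau$, and \eqref{eq:quad} gives $\Delta\le\tau\le s(a)\sqrt{2\eta}+\frac{16}3\eta$.
\end{proof}

The variables in Lemma~\ref{lem:emp} need not be identically distributed, so the lemma also applies to a randomly swapped double sample.

\begin{lemma}\label{lem:unif}
Let $\epsilon>0$, $\N=\N_\infty(\epsilon,\F,2N)$, and
\[
h_f(k)=\big(s(f)+\epsilon\big)\sqrt{\frac{8k}{N}}+\frac{32Mk}{3N}+2\epsilon .
\]
For $L\ge1$, with probability at least $1-2\N e^{1-L}$, every $f\in\F$ satisfies $\E f-\bar f\le h_f(L)$.
\end{lemma}

\begin{proof}
Draw an independent second sample of size $N$, and let $\bar f'$ be the mean of $f$ on it. Let $\kappa$ be the least $k\ge0$ such that $\bar f'-\bar f\le h_f(k)$ for all $f\in\F$. It exists because each $h_f$ is continuous and increasing, and $h_f(3N/32)\ge M$. We claim that
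\begin{equation}\label{eq:kappa}
\PP(\kappa>k)\le2\N e^{-k}\qquad(k\ge0).
\end{equation}
The joint law of the samples is unchanged if, for each $i$, we swap their $i$-th sequences according to an independent fair coin. Fix the $2N$ sequences before swapping, and fix an $\epsilon$-cover of $\F$ on them with at most $\N$ centers, clipped to $[0,M]^{2N}$. After swapping, let $a$ and $a'$ be the two halves of a center. As functions of the coins, the $a_i$ are independent and $\E\bar a=(\bar a+\bar a')/2$. By Lemma~\ref{lem:emp}, outside an event of probability at most $2\N e^{-k}$, every center satisfies
\[
\bar a'-\bar a=2(\E\bar a-\bar a)\le s(a)\sqrt{\frac{8k}{N}}+\frac{32Mk}{3N}.
\]
If $f$ is within $\epsilon$ of this center, then $\bar f'-\bar f\le\bar a'-\bar a+2\epsilon$ and $s(a)\le s(f)+\epsilon$. This proves \eqref{eq:kappa}.

Let $\E'$ denote expectation over the second sample. Each $h_f$ is concave and depends only on the first sample. By Jensen's inequality, every $f$ satisfies
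\[
\E f-\bar f=\E'(\bar f'-\bar f)\le\E'h_f(\kappa)\le h_f(\E'\kappa).
\]
Jensen's inequality and \eqref{eq:kappa} also give
\[
\PP(\E'\kappa>L)\le\E(\E'\kappa-L+1)_+\le\E(\kappa-L+1)_+=\int_{L-1}^\infty\PP(\kappa>k)\,dk\le2\N e^{1-L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
The excess risk is at most $M$, so we may assume $L_1\le N/8$. By \eqref{eq:bias} and $R_N^\omega(\hat\theta)\le R_N^\omega(\theta^*)$,
\[
R(\hat\theta)-R(\theta^*)\le2\beta+\big[R^\omega(\hat\theta)-R_N^\omega(\hat\theta)\big]+\big[R^\omega_N(\theta^*)-R^\omega(\theta^*)\big].
\]
Bound the first bracket by Lemma~\ref{lem:unif} with $\epsilon=1/N$ and $L=L_1$. Bound the second by Lemma~\ref{lem:emp} with $a_i=M-f^{\theta^*}(\x^{(i)})$ and $k=L_2$. The total failure probability is at most $e\delta/10+\delta/2<\delta$. Since $8L_1/N\le1$, the terms containing $\epsilon$ add up to at most $3/N$. The two brackets therefore sum to at most
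\[
\sqrt{\frac{8\widehat V(f^{\hat\theta})L_1}{N}}+\sqrt{\frac{2\widehat V(f^{\theta^*})L_2}{N}}+\frac{M(32L_1+16L_2)}{3N}+\frac3N .
\]
Some token has probability at most $1/2$, so $M\ge\log2$ and $M(L_1-L_2)\ge\log2\cdot\log5>1$. Replacing $3/N$ by $3M(L_1-L_2)/N$ bounds the last two terms by $M(41L_1+7L_2)/(3N)$. As $41/3<14$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:reading}
In Theorem~B.3 of \citet{rawat}, the displayed definition of $f^\theta$ has $\D(\cdot\mid\x_{<t})$ in place of the observed one-hot label. Their main-text statement and their proof concern $\ell^\omega$, and the literal variant would be false. To see this, take $T=1$, $\omega=0$, $\V=\{0,1\}$ and $\D(1)=\frac12+N^{-1/2}$, with two students that give token $1$ probability $\frac13$ and $\frac23$. In the variant each $f^\theta$ is constant, so the bound at $\delta=0.01$ is $O(1/N)$. By the central limit theorem, however, $\hat\theta$ is the worse student with probability above $0.02$ for large $N$, and its excess risk is then $2\log2/\sqrt N$.
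\end{remark}

\end{document}
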